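\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\argmin}{argmin}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\title{On solving polyhedral convex set optimization problems in output-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

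\begin{document}
\maketitle

\begin{abstract}
A solution of a polyhedral convex set optimization problem is a finite infimizer that consists of minimizers. Hey and Löhne obtained finite infimizers from a vector linear program. Löhne later gave a finite method for solutions, which can take exponential time even if there is only one minimizer and its value has two vertices. We compute, for every feasible problem, a finite infimizer which is a solution whenever a solution exists. The running time is polynomial in the input length and in the number of faces of the polyhedra returned. For every fixed dimension of the image space, the method is therefore output-polynomial. Unless $\mathsf{P}=\mathsf{NP}$, the size of the values returned can neither be dropped from this bound nor be replaced by the size of a smallest solution, even in the plane. Deciding the existence of a solution is $\mathsf{coNP}$-complete in dimension three. We also show that one randomly generated vector linear program of polynomial size yields, with high probability, a finite infimizer whose elements are minimal up to an arbitrarily small fraction of weight vectors.

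\medskip
\noindent
{\bf Keywords:} set optimization, vector linear programming, output-sensitive algorithms, computational complexity

\medskip
\noindent{\bf MSC 2020 Classification:} 90C29, 90C60, 90C05, 52B55
\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be a {\em polyhedral convex} mapping, that is, let
$$\gr F:=\{(x,y)\in\R^n\times\R^q\mid y\in F(x)\}$$
be a convex polyhedron, and let $C\subseteq\R^q$ be a polyhedral convex cone. These data define the {\em polyhedral convex set optimization problem}
\begin{equation}\label{P}
\text{minimize } F(x)+C \ \text{ with respect to } \supseteq \ \text{ subject to } x\in\R^n. \tag{P}
\end{equation}
Linear constraints are part of $\gr F$, and vector linear programs are the instances whose nonempty values are singletons. The complete lattice approach \cite{HeydeLoehne} makes two demands on a solution. Its finitely many points and directions have to generate the {\em upper image}
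$$\P:=\bigcup_{x\in\R^n}F(x)+C,$$
in which case they form a {\em finite infimizer}, and each of them has to be a {\em minimizer}.

Bounded problems were solved by Löhne and Schrage \cite{LS}. For unbounded problems with a line-free upper image, Hey and Löhne \cite[Theorems 10 and 11]{HL} proved that a finite infimizer exists and can be read off from a vector linear program, the {\em vectorial relaxation}. They left minimality open. Subsequently, Löhne characterized the existence of solutions for arbitrary problems \cite{Lexist,Lcone} and gave three ways to obtain minimizers. The first \cite{Lexist} is a linear program with one block of variables for each inequality in a description of the graph of $F+C$ without auxiliary variables. The second \cite{Lmethod} improves a given value repeatedly and computes the facets of all values it visits. Both can take exponential time on problems whose only minimal value has two vertices, see Example~\ref{ex}. In the third \cite{Ldesign}, a decision maker selects the vertices of a minimal value one by one from polyhedra of remaining options, and this process is shown to be finite. Output-polynomial bounds are known for multiple objective linear programs \cite{BM}. To our knowledge, none is known for \eqref{P}.

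In this article we strengthen the theorems of \cite{HL} and \cite{Lmethod} to such a bound. Our main result, Theorem~\ref{main}, provides a finite infimizer for every feasible problem. If \eqref{P} has a solution, this infimizer is a solution, and it comes with V-representations of its values. The running time is polynomial in the input length and in the number of faces of the polyhedra returned, where both $n$ and $q$ are part of the input. For fixed $q$ it is polynomial in the lengths of input and output. There is no assumption on boundedness, lines or interior points.

The bound refers to the solution actually returned, and Theorem~\ref{hard} shows that this is unavoidable. Finding a single minimizer is $\mathsf{NP}$-hard for $n=1$ and $q=2$. For $q=2$ and variable $n$ it remains so if the upper image has one vertex and a solution with small values is known to exist. A weaker form of minimality is available at polynomial cost. In Theorem~\ref{sample} we add one randomly generated objective to the vectorial relaxation and obtain infimizers whose elements can be improved only for an $\varepsilon$-fraction of the weight vectors.

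Our method builds on \cite{Ldesign}. The polyhedra of remaining options are taken from there, as is the observation that a selected vertex remains a vertex. We never compute these polyhedra. Instead we probe them along the faces of an inner approximation, as is done for a fixed polyhedron in \cite{LL,ELS} and in the proof of \cite[Theorem 3]{Tiwary}. We show that every probe can be charged to a face of the final value, although the probed polyhedron changes, and that encoding lengths do not accumulate. The sources of the tools for the other two theorems are named where they are used.

\section{Preliminaries}

An {\em H-representation} of a convex polyhedron is a system of linear inequalities, a {\em P-representation} is such a system with auxiliary variables, and a {\em V-representation} has the form $\conv Y+\cone Z$ with finite sets $Y$ and $Z$, where $\cone\emptyset=\{0\}$. The recession cone $0^+S$ of a nonempty P-represented polyhedron $S$ is obtained by setting the right-hand side to zero. The dual of a cone $R$ is $R^*:=\{w\mid \forall y\in R:\ w^Ty\geq0\}$.

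We suppose that $\gr F$ and $C$ are given by P-representations and that \eqref{P} is {\em feasible}, i.e., $\dom F:=\{x\mid F(x)\neq\emptyset\}$ is nonempty. Replacing $F$ by $x\mapsto F(x)+C$ changes neither infimizers nor minimizers \cite[Section 6]{Lmethod}. So from now on $F(x)=F(x)+C$ and
\begin{equation}\label{rep}
\gr F=\{(x,y)\mid\exists u\in\R^p:\ Ax+By+Qu\geq b\},\qquad b\in\R^m.
\end{equation}
The {\em recession mapping} $G$ is defined by $\gr G=0^+\gr F$. All nonempty values of $F$ and $G$ have the recession cone $D:=G(0)$, see \cite[Proposition 2]{HL}. This cone is contained in the {\em natural ordering cone} \cite{Lcone}
$$K:=\{y\in\R^q\mid\exists x\in\R^n:\ 0\in G(x),\ y\in G(x)\}.$$

\begin{definition}[\cite{HL,Lexist}]
A pair $(\bar X,\hat X)$ of finite sets $\emptyset\neq\bar X\subseteq\dom F$ and $\hat X\subseteq\dom G\setminus\{0\}$ is a {\em finite infimizer} if
$$\P\subseteq\conv\bigcup_{x\in\bar X}F(x)+\cone\bigcup_{x\in\hat X}G(x).$$
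A {\em minimizer} of a mapping $H$ is a point $\bar x\in\dom H$ such that $H(x)\supsetneq H(\bar x)$ holds for no $x$. A finite infimizer is a {\em solution} of \eqref{P} if $\bar X$ consists of minimizers of $F$ and $\hat X$ consists of minimizers of $G$.
\end{definition}

The following two facts are known from \cite{HL,Lexist,Lmethod}.

\begin{proposition}\label{known}
\begin{enumerate}[(i)]
\item Let $\P=\conv\bar Y+\cone\hat Y$. Let $\bar X\subseteq\dom F$ and $\hat X\subseteq\dom G$ be finite sets with $\bar Y\subseteq\bigcup_{x\in\bar X}F(x)$ and $\hat Y\setminus D\subseteq\bigcup_{x\in\hat X}G(x)$. Then $(\bar X,\hat X\setminus\{0\})$ is a finite infimizer.
\item If $K\neq D$, then $F$ has no minimizer.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) holds because adding $D=G(0)$ does not change $\conv\bigcup_{x\in\bar X}F(x)$.

(ii) Let $0,y\in G(x)$ with $y\notin D$, and let $\bar x\in\dom F$. Then $F(\bar x+x)$ contains $F(\bar x)$ and $F(\bar x)+y$. The latter set is not contained in $F(\bar x)$, since $y\notin0^+F(\bar x)$.
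\end{proof}

{\em Faces} of a convex polyhedron $S$ are nonempty, and $S$ is one of them. Their number is denoted by $f(S)$. Each face is {\em exposed} by some vector $w$, that is, it equals $\argmin\{w^Ty\mid y\in S\}$. Different faces have different affine hulls. A polyhedron with a P-representation of $m$ inequalities has at most $2^m$ faces. Each face of $0^+S$ is the recession cone of a face of $S$, whence $f(0^+S)\leq f(S)$. If $L=0^+S\cap(-0^+S)$ is the lineality space, then $S=(S\cap L^\perp)+L$, and $S\cap L^\perp$ is pointed and has the same face lattice as $S$.

Statements on running times refer to rational data and the Turing model. The encoding length of \eqref{rep} is denoted by $\ell$. For an H-represented polyhedron, one can solve linear programs and find the affine hull, a relative interior point and a point in a minimal face in polynomial time \cite{Schrijver}. By projection, the first three tasks can also be solved for a P-represented polyhedron $S$, and this yields its lineality space.

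Let $S$ be pointed. Farkas' lemma gives a P-representation of $(0^+S)^*$, so we can compute an interior point $a$ of this cone. If we minimize
\begin{equation}\label{lex}
a^Ty,\ y_1,\ \ldots,\ y_q
\end{equation}
lexicographically over a face of $S$, we obtain a vertex of this face by $q+1$ linear programs. The intermediate optimal values have polynomial encoding length, since they are attained at vertices of $S$.

Finally we need a standard search through the faces of a V-represented polyhedron, compare \cite{FLM}.

\begin{proposition}\label{search}
Let $I=\conv Y+\cone Z$ and let $\A$ be a finite list of affine subspaces. In time polynomial in the encoding length of $(Y,Z,\A)$ one can find a face $\Phi$ of $I$ with $\aff\Phi\notin\A$ and a vector exposing it, or assert that there is no such face. All faces of $I$ can be listed, with exposing vectors, in time polynomial in $f(I)$ and the encoding length of $(Y,Z)$.
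\end{proposition}
\begin{proof}
A face $\Phi$ is determined by its {\em generators}, the elements of $Y\cap\Phi$ and $Z\cap0^+\Phi$. Let $J$ be a set of generators of $I$ which contains some $y^0\in Y$. Consider the cone of all $w$ with
$$w^T(y-y^0)\geq0\quad(y\in Y),\qquad w^Tz\geq0\quad(z\in Z),$$
where equality is required for the elements of $J$. A relative interior point of this cone exposes the smallest face $\Phi_J$ whose generators include $J$. Thus $\Phi_J$ can be computed in polynomial time.

Start with the faces $\Phi_{\{y\}}$, $y\in Y$. Process each face found once: if $J$ is its set of generators, compute $\Phi_{J\cup\{g\}}$ for all generators $g$ of $I$. Every face is reached, as its generators can be added one after another. This proves the second claim. For the first claim, stop at the first face whose affine hull is not in $\A$. Up to then at most $|\A|$ faces have been processed.
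\end{proof}

\section{Computation of minimizers}\label{sec3}

This section treats a special case, to which the general one will be reduced.

\begin{assumption}\label{ass}
The cone $D$ is pointed, $0^+\P=D$, and a finite set $Z$ with $D=\cone Z$ is given.
\end{assumption}

For a finite set $Y\subseteq\R^q$ let
$$I(Y):=\conv Y+D,\qquad V(Y):=\{y\in\R^q\mid\exists x\in\R^n:\ Y\cup\{y\}\subseteq F(x)\}.$$
The set $V(Y)$ is the polyhedron of remaining options from \cite{Ldesign}. It has a P-representation made of $|Y|+1$ copies of \eqref{rep}. If $\emptyset\neq Y\subseteq F(x)$, then
\begin{equation}\label{sandwich}
I(Y)\subseteq F(x)\subseteq V(Y)\subseteq\P,
\end{equation}
and all four sets have the recession cone $D$. If a point of $V(Y)$ is added to $Y$, then $Y$ is still contained in a value of $F$, the set $I(Y)$ can only grow, and $V(Y)$ can only shrink. Algorithm~\ref{alg} closes the gap between these two sets.

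\begin{algorithm}[ht]
\caption{Computation of a minimizer under Assumption \ref{ass}}\label{alg}
\begin{algorithmic}[1]
\STATE compute a vertex $y$ of $V(\emptyset)=\P$ and set $Y\leftarrow\{y\}$, $\A\leftarrow\emptyset$
\WHILE{$I(Y)$ has a face $\Phi$ with $\aff\Phi\notin\A$}
\STATE choose $w$ exposing $\Phi$ in $I(Y)$, where $w=0$ if $\Phi=I(Y)$
\STATE $\Psi\leftarrow\argmin\{w^Ty\mid y\in V(Y)\}$
\IF{$\Psi\subseteq\aff\Phi$}
\STATE add $\aff\Phi$ to $\A$
\ELSE
\STATE add to $Y$ a vertex of $\Psi$ which is not in $\aff\Phi$
\ENDIF
\ENDWHILE
\STATE return $Y$ and some $\bar x$ with $Y\subseteq F(\bar x)$
\end{algorithmic}
\end{algorithm}

In the {\em facet variant} of the algorithm, line 2 considers only $I(Y)$ itself and its facets, and it takes $\Phi=I(Y)$ whenever $\aff I(Y)\notin\A$.

\begin{proposition}\label{pass}
Lines 4--9 can be carried out by solving at most $3q+2$ linear programs over faces of $V(Y)$.
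\end{proposition}
\begin{proof}
Since $w\in D^*$, the set $\Psi$ is a face of $V(Y)$, and
$$0^+\Psi=D\cap w^\perp=0^+\Phi.$$
One linear program gives the optimal value in line 4 and hence a P-representation of $\Psi$. Describe $\aff\Phi$ by at most $q$ equations $c_j^Ty=e_j$. Each $c_j$ is orthogonal to $0^+\Psi$, so $c_j^Ty$ attains its minimum and its maximum on $\Psi$. If both equal $e_j$ for all $j$, then $\Psi\subseteq\aff\Phi$. Otherwise one of these optimal sets is a face of $\Psi$ disjoint from $\aff\Phi$. A vertex of it is obtained from \eqref{lex}.
\end{proof}

\begin{proposition}\label{correct}
Both variants of Algorithm \ref{alg} terminate. The point $\bar x$ is a minimizer of $F$, and $Y$ is the set of vertices of $F(\bar x)$. The loop is executed at most $2f(F(\bar x))$ times. In the facet variant it is executed at most $v+r$ times, where $v$ and $r$ are the numbers of vertices and facets of $F(\bar x)$.
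\end{proposition}
\begin{proof}
We claim that at any time, for every convex polyhedron $S$ with $I(Y)\subseteq S\subseteq V(Y)$,
\begin{enumerate}[(a)]
\item each element of $Y$ is a vertex of $S$,
\item each element of $\A$ is the affine hull of a face of $S$.
\end{enumerate}
The family of these $S$ only decreases, so it suffices to consider the moment at which an element is inserted. A new point belongs to $S$ and is a vertex of the previous set $V(Y)$, which contains $S$. This gives (a). If $\aff\Phi$ is inserted, then $\Psi\subseteq\aff\Phi$. As $w^Ty$ is constant on $\aff\Phi$, it has the same minimum on $I(Y)$, on $V(Y)$ and hence on $S$. The face of $S$ exposed by $w$ therefore lies between $\Phi$ and $\Psi$. This gives (b).

A point added in line 8 is new, because $I(Y)\cap\Psi\subseteq\Phi$. Thus the number of completed passes is $|Y|-1+|\A|$. At any time there is some $x$ with $Y\subseteq F(x)$. By \eqref{sandwich} we may take $S=F(x)$ and get $|Y|,|\A|\leq2^m$. So the algorithm terminates.

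Next we show that at any time
\begin{equation}\label{affine}
\aff I(Y)\in\A\quad\Longrightarrow\quad V(Y)\subseteq\aff I(Y).
\end{equation}
Indeed, this subspace was inserted as $\aff\Phi$ for a face $\Phi$ of some $I(Y')$ with $Y'\subseteq Y$. Comparing dimensions gives $\Phi=I(Y')$. Hence $w=0$ was used, and $V(Y)\subseteq V(Y')=\Psi\subseteq\aff\Phi$.

At termination, \eqref{affine} shows that $I(Y)$ and $V(Y)$ have the same affine hull. Let $\Phi$ be a facet of $I(Y)$. By (b), $\aff\Phi$ is the affine hull of a face of $V(Y)$, which is then a facet. So $V(Y)$ lies in one of the two closed half-spaces of $\aff I(Y)$ bounded by $\aff\Phi$, necessarily in the one containing $I(Y)$. The intersection of these half-spaces is $I(Y)$, whence $V(Y)=I(Y)$. By \eqref{sandwich}, every value of $F$ containing $Y$ equals $I(Y)$. Thus $\bar x$ is a minimizer with $F(\bar x)=\conv Y+D$.

Now (a) and (b) for $S=F(\bar x)$ yield that $Y$ is the set of vertices and that $|\A|\leq f(F(\bar x))$. In the facet variant, the first element of $\A$ is the affine hull of the current set $I(Y)$. By \eqref{affine}, the dimension of $I(Y)$ does not change afterwards. So $\A$ contains only affine hulls of $F(\bar x)$ and of its facets, and $|\A|\leq r+1$.
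\end{proof}

Each new point is computed from linear programs whose data include all earlier points. Applying the usual estimate for optimal solutions in every pass would therefore not give a polynomial bound on encoding lengths. In fact, there is a bound which does not depend on the number of passes.

\begin{proposition}\label{size}
All points of $Y$ have an encoding length polynomial in $\ell$. A point $\bar x$ with $Y\subseteq F(\bar x)$ and with encoding length polynomial in $\ell$ can be found in time polynomial in $\ell$ and $|Y|$.
\end{proposition}
\begin{proof}
Let $y^1,\ldots,y^k$ be the points of $Y$ in the order of insertion. For $0\leq i\leq k$ put
$$\Omega_i:=\{(x,z^1,u^1,\ldots,z^i,u^i)\mid Ax+Bz^j+Qu^j\geq b,\ j=1,\ldots,i\},$$
and let $\Gamma_i\subseteq\Omega_i$ be the nonempty subset where $z^j=y^j$ for all $j\leq i$.

We show by induction that $\Gamma_i$ is a face of $\Omega_i$. This is clear for $\Gamma_0=\Omega_0=\R^n$. The preimage $\Gamma_i'$ of the face $\Gamma_{i-1}$ under the projection $\Omega_i\to\Omega_{i-1}$ is a face of $\Omega_i$. The projection onto $z^i$ maps $\Gamma_i'$ onto $V(\{y^1,\ldots,y^{i-1}\})$, and $y^i$ is a vertex of this set. Its preimage $\Gamma_i$ is thus a face of $\Gamma_i'$ and of $\Omega_i$.

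Take a point in a minimal face $M$ of $\Gamma_k$. Then $M$ is a minimal face of $\Omega_k$. So it is the solution set of the inequalities of $\Omega_k$ active at this point, read as equations:
\begin{equation}\label{blocks}
A_jx+B_jz^j+Q_ju^j=b_j,\qquad j=1,\ldots,k.
\end{equation}
Here $(A_j,B_j,Q_j,b_j)$ consists of rows of $(A,B,Q,b)$. Let the rows of $E_j$ be a basis of the left kernel of $(B_j,Q_j)$, with encoding length polynomial in $\ell$. For given $x$, block $j$ is solvable if and only if $E_j(b_j-A_jx)=0$. Taken over all $j$, these equations in $x$ are consistent, so at most $n$ of them imply the others. Gaussian elimination gives a solution $\bar x$ whose encoding length is polynomial in $\ell$.

For $x=\bar x$, each block of \eqref{blocks} separately has a solution $(z^j,u^j)$ whose encoding length is polynomial in $\ell$. Together they form a point of $M\subseteq\Gamma_k$. Hence $z^j=y^j$ and $y^j\in F(\bar x)$ for all $j$. This proves the bounds. In particular, the description of $\Gamma_k$ has length polynomial in $\ell$ and $k$, so all steps above take time polynomial in $\ell$ and $k$.
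\end{proof}

\begin{proposition}\label{time}
Algorithm \ref{alg} can be implemented to run in time polynomial in $\ell$, the encoding length of $Z$ and $f(F(\bar x))$.
\end{proposition}
\begin{proof}
By Proposition~\ref{correct}, the number of passes, $|Y|$ and $|\A|$ are at most $2f(F(\bar x))$. Proposition~\ref{size} bounds the points of $Y$ and takes care of line 11. An element of $\A$ is stored by at most $q+1$ elements of $Y$ and $Z$. Lines 2 and 3 are done by Proposition~\ref{search}, and the rest of the loop by Proposition~\ref{pass}.
\end{proof}

\section{Existence and computation of solutions}

We now drop Assumption~\ref{ass}. First we apply the algorithm to constant mappings.

\begin{proposition}\label{vrep}
A V-representation of a nonempty P-represented polyhedron $S\subseteq\R^q$ can be computed in time polynomial in the input length and $f(S)$. It has one point for each minimal face and at most $f(S)+2q$ directions. The encoding length of each of these vectors is polynomial in the input length.
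\end{proposition}
\begin{proof}
Compute the lineality space $L$ of $S$, put $S':=S\cap L^\perp$ and $R:=0^+S'$, and find an interior point $a$ of $R^*$. If $R=\{0\}$, let $Z:=\emptyset$. Otherwise $\{y\in R\mid a^Ty=1\}$ is a polytope with fewer than $f(R)\leq f(S)$ faces. The constant mapping with this value satisfies Assumption~\ref{ass} with the empty set of directions. Algorithm~\ref{alg} returns its vertex set $Z$, and $R=\cone Z$.

Now the constant mapping with value $S'$ satisfies Assumption~\ref{ass}, and we obtain the vertices of $S'$. It remains to add a basis of $L$ and its negative to $Z$. The bounds follow from Propositions~\ref{size} and~\ref{time}.
\end{proof}

We define the {\em size} of a solution $(\bar X,\hat X)$ as
\begin{equation}\label{N}
N:=f(\P)+f(D)+\sum_{x\in\bar X}f(F(x))+\sum_{x\in\hat X}f(G(x)).
\end{equation}
If there is no solution, we set $N:=f(\P)+f(D)$.

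\begin{theorem}\label{main}
There is an algorithm which, for every feasible problem \eqref{P} with rational data, computes a finite infimizer $(\bar X,\hat X)$ and V-representations of $\P$ and $D$, and decides whether \eqref{P} has a solution. It has the following properties.
\begin{enumerate}[(i)]
\item If \eqref{P} has a solution, then $(\bar X,\hat X)$ is a solution, and V-representations of $F(x)$, $x\in\bar X$, and of $G(x)$, $x\in\hat X$, are returned as well.
\item Each vector returned has an encoding length polynomial in $\ell$.
\item The running time is bounded by a polynomial in $\ell$ and $N$, which does not depend on $n$ or $q$.
\item For fixed $q$, the running time is polynomial in $\ell$ and the number of vectors returned.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L$ be the lineality space of $D$ and let $R:=D\cap L^\perp$. By Proposition~\ref{vrep} we compute $\P=\conv\bar Y+\cone\hat Y$ and $R=\cone Z$. Together with $L$, the latter gives a V-representation of $D$. By Proposition~\ref{search} we list the faces of $D$ with exposing vectors $w$. The inequalities $w^Ty\geq0$ and equations for $\aff D$ form an H-representation of $D$. Since $K$ is P-represented by two copies of the homogeneous system, we can now decide $K\subseteq D$ by linear programming.

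Let $K\neq D$. By Proposition~\ref{known}~(ii) there is no solution. We compute some $\bar x$ with $\bar y\in F(\bar x)$ for each $\bar y\in\bar Y$, and some $\hat x$ with $\hat y\in G(\hat x)$ for each $\hat y\in\hat Y\setminus D$. By Proposition~\ref{known}~(i), this gives a finite infimizer.

Let $K=D$. For $\bar y\in\bar Y$ define
$$F_{\bar y}(x):=\begin{cases}F(x)\cap L^\perp&\text{if }\bar y\in F(x),\\ \emptyset&\text{otherwise.}\end{cases}$$
The graph of $F_{\bar y}$ is nonempty and has a P-representation of length polynomial in $\ell$. The nonempty values have the pointed recession cone $R$. Their union is
$$\{y\in L^\perp\mid\exists x:\ \bar y\in F(x),\ y\in F(x)\}.$$
Setting the right-hand sides, including $\bar y$, to zero shows that its recession cone is $K\cap L^\perp=R$. Thus $F_{\bar y}$ satisfies Assumption~\ref{ass}. Algorithm~\ref{alg} returns a minimizer $\bar x$ of $F_{\bar y}$ and a set $Y$ with
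$$\bar y\in F(\bar x)=\conv Y+\cone Z+L.$$
If $F(x)\supseteq F(\bar x)$, then $\bar y\in F(x)$ and $F_{\bar y}(x)\supseteq F_{\bar y}(\bar x)$. These two sets are therefore equal, and adding $L$ gives $F(x)=F(\bar x)$. So $\bar x$ is a minimizer of $F$.

The mapping $G$ is its own recession mapping and has the same cones $D$ and $K$ as $F$. The union of its values is $0^+\P\supseteq\hat Y$. Hence the same construction gives, for each $\hat y\in\hat Y\setminus D$, a minimizer $\hat x$ of $G$ with $\hat y\in G(\hat x)$ and a V-representation of $G(\hat x)$. We have $\hat x\neq0$ because $\hat y\notin G(0)$. By Proposition~\ref{known}~(i), these minimizers form a solution. This proves (i).

Statement (ii) follows from Propositions~\ref{size} and~\ref{vrep}. The steps in the first two paragraphs take time polynomial in $\ell$, $f(\P)$ and $f(D)$. Afterwards Algorithm~\ref{alg} is called at most $2f(\P)+2q$ times. We have $f(F_{\bar y}(\bar x))=f(F(\bar x))\leq N$, and likewise for $G$. So (iii) follows from Proposition~\ref{time}.

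A polyhedron in $\R^q$ with a V-representation of $t$ vectors has at most $(t+1)^{q+1}$ faces, as the affine hull of a face is determined by at most $q+1$ of these vectors. Thus (iii) implies (iv).
\end{proof}

\begin{remark}
The correctness of the method does not depend on rational data, and any V-representation of $\P$ can be used, for instance one obtained from the vectorial relaxation of \cite{HL}. With the facet variant, a minimizer whose value has $v$ minimal faces and $r$ facets costs at most
$$(3q+2)(v+r+1)$$
linear programs involving the constraints \eqref{rep}. This follows from Propositions~\ref{pass} and~\ref{correct}, where lines 1 and 11 account for $q+2$ programs.
\end{remark}

We close this section by showing how much minimality one vector linear program of polynomial size can provide. For a polyhedron $S$ let $\sigma(S,w):=\inf_{y\in S}w^Ty$. Let $\mu$ be a Borel probability measure on $D^*$, which may describe the weights of future decision makers.

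\begin{definition}
A point $\bar x\in\dom H$ is an {\em $\varepsilon$-minimizer} of $H\in\{F,G\}$ if
$$H(x)\supseteq H(\bar x)\quad\Longrightarrow\quad\mu\{w\in D^*\mid\sigma(H(x),w)<\sigma(H(\bar x),w)\}\leq\varepsilon.$$
\end{definition}

If the support of $\mu$ is $D^*$, the $0$-minimizers are exactly the minimizers. For $w^1,\ldots,w^\nu\in D^*$ consider the vector linear program with $q+1$ objectives
\begin{equation}\label{VRW}
\min\ \Big(y,\ \sum_{i=1}^\nu(w^i)^Ty^i\Big)\ \text{ w.r.t. }\{0\}\times\R_+\ \text{ s.t. }\ y,y^1,\ldots,y^\nu\in F(x). \tag{VR$_\nu$}
\end{equation}
Its first $q$ objectives are those of the vectorial relaxation. The last one is the objective used in \cite{Lexist}, where the $w^i$ run through all rows of an H-representation of the graph. We replace them by a sample.

We use the $\varepsilon$-net theorem \cite{HW,BEHW} in the following form. Let a semialgebraic family of sets have Vapnik--Chervonenkis dimension $d$, and let $\varepsilon,\eta\in(0,\frac12)$. Then $O(\varepsilon^{-1}(d\log\frac1\varepsilon+\log\frac1\eta))$ independent samples from $\mu$ meet, with probability at least $1-\eta$, all members of measure greater than $\varepsilon$. The estimate of $d$ below follows the method of \cite{GJ}.

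\begin{theorem}\label{sample}
Let \eqref{P} have a solution and let $\varepsilon,\eta\in(0,\frac12)$. Let $w^1,\ldots,w^\nu$ be drawn independently from $\mu$, where
$$\nu\geq\frac c\varepsilon\Big(n(m+\log n)\log\frac1\varepsilon+\log\frac1\eta\Big)$$
for a suitable absolute constant $c$. Then \eqref{VRW} has a solution. The $x$-components of any solution of \eqref{VRW}, with zero directions omitted, form a finite infimizer $(\bar X,\hat X)$ for \eqref{P}. With probability at least $1-\eta$, for all these infimizers, $\bar X$ consists of $\varepsilon$-minimizers of $F$ and $\hat X$ consists of $\varepsilon$-minimizers of $G$.
\end{theorem}
\begin{proof}
A feasible vector linear program with upper image $\P'$ and ordering cone $C'$ has a solution if $0^+\P'\cap(-C')\subseteq C'$, see \cite[Corollary 3.4]{Lexist}. A feasible direction of \eqref{VRW} with $y=0$ satisfies $y^i\in K=D$ for all $i$, so its last objective value is nonnegative. Hence a solution exists. The projection of $\P'$ onto the first $q$ coordinates is $\P$. So the $y$-components of a solution form a V-representation of $\P$, and Proposition~\ref{known}~(i) gives the second claim.

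For $x,x'\in\dom F$ let
$$E(x,x'):=\{w\in D^*\mid\sigma(F(x),w)<\sigma(F(x'),w)\}.$$
Let $(\bar x,y,y^1,\ldots,y^\nu)$ be a minimizer of \eqref{VRW} and let $F(x)\supseteq F(\bar x)$. Then $E(x,\bar x)$ contains no $w^i$. Otherwise we could replace $\bar x$ by $x$ and $y^i$ by a better point of $F(x)$, which would lower the last objective and keep the others.

It remains to bound the dimension $d$ of the semialgebraic family of all $E(x,x')$. For $w\in D^*$ and $x\in\dom F$, duality gives
$$\sigma(F(x),w)=\max\{\lambda^T(b-Ax)\mid B^T\lambda=w,\ Q^T\lambda=0,\ \lambda\geq0\}.$$
The feasible set does not depend on $x$ and has at most $2^m$ vertices. So for fixed $w$, the condition $w\in E(x,x')$ is decided by the signs of at most $4^m$ affine functions $\lambda^T(b-Ax)-\lambda'^T(b-Ax')$ of $(x,x')$. Any $t$ affine functions on $\R^{2n}$ have at most $(2t+1)^{2n}$ sign vectors. If $d$ weights are shattered, then
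$$2^d\leq(2d\,4^m+1)^{2n},$$
whence $d=O(n(m+\log n))$. The same arguments apply to $G$. We conclude by using the $\varepsilon$-net theorem for both families, each with failure probability $\eta/2$.
\end{proof}

\section{Hardness results}

In this section we examine the role of $N$ in Theorem~\ref{main}. We encode truth assignments in one real parameter by iterated tent maps, whose oscillation is a standard tool for neural networks \cite{Telgarsky}. An encoding of assignments by a single parameter of a linear program is used in \cite{SC} for bilevel problems.

For $\theta\in[0,1]$ let $w_\theta:=(\theta,1-\theta)^T$. To a nonempty convex polyhedron $S=S+\R^2_+$ we assign the function $h_S(\theta):=-\sigma(S,w_\theta)$. By separation,
\begin{equation}\label{incl}
S\supseteq S'\quad\Longleftrightarrow\quad h_S\geq h_{S'}\text{ on }[0,1].
\end{equation}
If $h_S$ is finite, then $0^+S=\R^2_+$, and the vertices of $S$ correspond to the affine pieces of $h_S$.

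A {\em circuit} is a sequence of functions $g_1,\ldots,g_r:[0,1]\to\R$. Each of them is given as an affine function, as $\alpha g_i+\beta g_j$, or as $\max\{g_i,g_j\}$, with earlier members $g_i,g_j$ and rational coefficients. Minima can be expressed by these operations. The circuit is {\em monotone} if always $\alpha,\beta\geq0$. In this case all its members are convex. The next proposition contains known constructions, compare \cite{HertrichLoho}, in the form we need.

\begin{proposition}\label{circuit}
\begin{enumerate}[(i)]
\item From a circuit one can construct in polynomial time a monotone circuit, longer by at most a constant factor, which has members $g_i^+,g_i^-$ with $g_i=g_i^+-g_i^-$ for all $i$. If all $g_i$ are affine on some interval, so are all $g_i^\pm$.
\item From a monotone circuit one can construct in polynomial time a P-representation of a polyhedral convex mapping $S:\R^r\rightrightarrows\R^2$ whose graph is a cone, such that $S(c)=S(c)+\R^2_+$ and $h_{S(c)}=\sum_ic_ig_i$ for all $c\in\R^r_+$.
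\end{enumerate}
\end{proposition}
\begin{proof}
(i) An affine function $g$ is represented by the pair $(g,0)$. Pairs are added and multiplied by nonnegative numbers componentwise, and a change of sign exchanges the components. For $\max\{g_i,g_j\}$ take
$$\big(\max\{g_i^++g_j^-,\ g_j^++g_i^-\},\ \ g_i^-+g_j^-\big).$$
The first component equals $\max\{g_i,g_j\}+g_i^-+g_j^-$, so the last claim follows by induction.

(ii) For each member $g_k$ introduce a variable $z_k$. According to its type, impose $z_k\geq g_k(\theta)$, or $z_k\geq\alpha z_i+\beta z_j$, or both $z_k\geq z_i$ and $z_k\geq z_j$. An affine function of $\theta$ is a linear function of $w_\theta$, so the system has the form $Mz\geq Uw_\theta$. The vector $(g_k(\theta))_k$ is feasible, and by induction every feasible $z$ is componentwise at least this vector. For $c\geq0$, duality gives
$$\sum_ic_ig_i(\theta)=\min\{c^Tz\mid Mz\geq Uw_\theta\}=\max\{w_\theta^TU^T\lambda\mid M^T\lambda=c,\ \lambda\geq0\}.$$
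Put $S(c):=\{-U^T\lambda\mid M^T\lambda=c,\ \lambda\geq0\}+\R^2_+$.
\end{proof}

We write $[\sum_ic_ig_i]$ for the set $S(c)$. Formulas are in conjunctive normal form, with nonempty clauses and variables $X_1,\ldots,X_k$.

\begin{proposition}\label{gadget}
For two formulas $\varphi,\psi$ one can construct in polynomial time a monotone circuit with members $\gamma,\gamma'\geq0$ which vanish on $[0,\frac12]$ and have the following property. The function $\gamma-\gamma'$ has a positive value if and only if $\varphi$ is satisfiable, and it has a negative value if and only if $\psi$ is satisfiable.
\end{proposition}
\begin{proof}
For $\tau\in\R$ let $\tau_1:=\max\{0,\tau\}$ and $\tau_{i+1}:=\min\{2\tau_i,2-2\tau_i\}$. Give the literal $X_i$ the value $\tau_i-\frac12$ and the literal $\neg X_i$ the value $\frac12-\tau_i$. Let $v_\varphi$ be the minimum, over the clauses of $\varphi$, of the largest value of a literal in the clause. Put
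$$\beta_\varphi(\tau):=\max\{0,\min\{\tau_1,1-\tau_1,v_\varphi\}\}.$$
This function vanishes outside $(0,1)$. If $\beta_\varphi(\tau)>0$, then $\varphi$ is satisfied by making $X_i$ true exactly if $\tau_i>\frac12$. The tent map sends both $(0,\frac12)$ and $(\frac12,1)$ affinely onto $(0,1)$. By induction, each of the $2^k$ strict sign patterns of $(\tau_i-\frac12)_{i\leq k}$ holds on one of the intervals $(j2^{-k},(j+1)2^{-k})$, $0\leq j<2^k$. So if $\varphi$ is satisfiable, $\beta_\varphi$ is positive on such an interval.

The function
$$\delta(\theta):=\beta_\varphi(4\theta-2)-\beta_\psi(4\theta-3)$$
therefore has the required signs. All members of its circuit are affine on $[0,\frac12]$, since $\tau_1=0$ there in both terms. By Proposition~\ref{circuit}~(i), $\delta^+$ and $\delta^-$ agree on $[0,\frac12]$ with the same affine function $g$. We find $g$ by evaluating the circuit at $0$ and $\frac12$, and we put $\gamma:=\delta^++(-g)$ and $\gamma':=\delta^-+(-g)$. These functions are convex and vanish on $[0,\frac12]$, so they are nonnegative.
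\end{proof}

\begin{theorem}\label{hard}
The following holds even if $C=\R^q_+$ and $\P$ is free of lines.
\begin{enumerate}[(i)]
\item Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm finds a minimizer of $F$ for all feasible problems with $n=1$ and $q=2$ which are bounded, i.e., satisfy $\P\subseteq y+C$ for some $y$.
\item Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm finds a minimizer of $F$ for all problems with $q=2$ whose upper image has one vertex and which have a solution of size $N=O(n)$. In particular, no algorithm finds a solution, even without its values, in time polynomial in $\ell$ and the smallest size of a solution.
\item Deciding whether \eqref{P} has a solution is $\mathsf{coNP}$-complete. Hardness holds for $n=1$ and $q=3$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) and (ii) we use the self-reduction of \cite{Selman}. Suppose that in polynomial time we can select one of two formulas $\varphi,\psi$ such that, if exactly one of them is satisfiable, this one is selected. Given a formula $\chi_0$, let $\chi_i$ be the formula selected from
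\begin{equation}\label{self}
\varphi=\chi_{i-1}\wedge X_i,\qquad\psi=\chi_{i-1}\wedge\neg X_i\qquad(i=1,\ldots,k).
\end{equation}
If $\chi_0$ is satisfiable, so is $\chi_k$, and the $k$ choices give a satisfying assignment. Checking this assignment decides satisfiability. Below, $\gamma$ and $\gamma'$ are taken from Proposition~\ref{gadget}.

(i) Let $F(x):=[x\gamma+(1-x)\gamma']$ with $\dom F=[0,1]$. The functions $h_{F(x)}$ are uniformly bounded, so the problem is bounded. If only $\varphi$ is satisfiable, then $\gamma\geq\gamma'$ and $\gamma\neq\gamma'$, and by \eqref{incl} the only minimizer is $1$. If only $\psi$ is satisfiable, the only minimizer is $0$. Thus any minimizer provides the selection.

(ii) For $\xi\in[0,1]^k$ give $X_i$ the value $\xi_i$ and $\neg X_i$ the value $1-\xi_i$. Let $T$ be the polytope of all $\xi$ for which the values in each clause of $\chi_0$ sum to at least $1$. Put $\rho(\xi):=\sum_j\min\{\xi_j,1-\xi_j\}$. The points of $T$ with $\rho(\xi)=0$ are the satisfying assignments of $\chi_0$.

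Let $\Lambda(\tau):=\max\{0,\min\{\tau_1,1-\tau_1\}\}$, where $\tau_1=\max\{0,\tau\}$, and let
$$\delta_j(\theta):=\Lambda\big(2k(4\theta-1)-2j+2\big)-\Lambda\big(2k(4\theta-1)-2j+1\big),\qquad j=1,\ldots,k.$$
These functions vanish outside pairwise disjoint open subintervals of $(\frac14,\frac12)$, and each takes both signs. Their circuits have constant length, and all members are affine on $[0,\frac14]$. Hence the functions $\delta_j^\pm$ are affine on $[0,\frac14]$ and have a bounded number of affine pieces.

We take $n=k+3$ and $x=(\xi,s,s',t)$, with the domain
$$\xi\in T,\qquad s,s',t\geq0,\qquad s+s'\leq\rho(\xi).$$
The last constraint can be written linearly with $k$ auxiliary variables. On this domain define
$$F(x):=\Big[\sum_{j=1}^k\big(\xi_j\delta_j^++(1-\xi_j)\delta_j^-\big)+s\gamma+s'\gamma'+t(4\theta-1)\Big].$$
By Proposition~\ref{circuit}~(ii), a P-representation of $\gr F$ can be constructed in polynomial time. With $h_0:=\sum_j\delta_j^-$ we have
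\begin{equation}\label{hF}
h_{F(x)}=h_0+\sum_{j=1}^k\xi_j\delta_j+s\gamma+s'\gamma'+t(4\theta-1).
\end{equation}
If one nonempty value of $F$ contains another, then evaluating \eqref{hF} at $\theta=0$ and $\theta=\frac12$ shows that both have the same $t$. Evaluating it at points where $\delta_j$ is positive and negative then shows that both have the same $\xi$. Therefore $x$ is a minimizer if and only if $s\gamma+s'\gamma'$ is maximal, in the pointwise order, subject to $s,s'\geq0$ and $s+s'\leq\rho(\xi)$.

Let $\chi_0$ have a satisfying assignment $\bar\xi$. We check that the problem belongs to the class in (ii). By \eqref{hF}, $h_\P$ equals the affine function $h_0$ on $[0,\frac14]$ and is $+\infty$ elsewhere. So $\P$ is a translate of $\cone\{d,(1,0)^T\}$, where $d:=(-3,1)^T$ satisfies $-w_\theta^Td=4\theta-1$. Since $\rho(\bar\xi)=0$, the point $\bar x:=(\bar\xi,0,0,0)$ is a minimizer. Its value has $O(k)$ faces, and \eqref{incl} gives $\P=F(\bar x)+\cone\{d\}$.

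For $\hat x:=(0,0,0,1)$ we have $\dom G=0^+\dom F=\cone\{\hat x\}$. Moreover, $F(\bar x+t\hat x)=F(\bar x)+td$ for $t\geq0$, whence $G(t\hat x)=td+\R^2_+$. These sets are pairwise incomparable. So $(\{\bar x\},\{\hat x\})$ is a solution of size $O(k)$.

Now let $(\xi,s,s',t)$ be any minimizer. If $\rho(\xi)=0$, we have found a satisfying assignment of $\chi_0$. Let $\rho(\xi)>0$. If only $\varphi$ is satisfiable, then $\gamma$ and $\gamma-\gamma'$ are nonnegative and nonzero. The function
$$\rho(\xi)\gamma-(s\gamma+s'\gamma')=(\rho(\xi)-s-s')\gamma+s'(\gamma-\gamma')$$
is nonnegative and must vanish by minimality. This gives $(s,s')=(\rho(\xi),0)$. If only $\psi$ is satisfiable, we get $(s,s')=(0,\rho(\xi))$ in the same way. Thus in each step of \eqref{self}, a minimizer yields either a satisfying assignment or a correct selection. If the supposed algorithm exceeds its time bound or returns no point of $\dom F$, then $\chi_0$ is unsatisfiable. Hence we can decide satisfiability in polynomial time.

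(iii) Feasibility can be tested in polynomial time, and a feasible problem has a solution if and only if $K=D$, see the proof of Theorem~\ref{main}. As a P-represented cone, $K$ is generated by vectors of polynomial encoding length. If $K\neq D$, one of them lies outside $D$. Membership in $K$ and in $D$ is decided by linear programming. So the problem belongs to $\mathsf{coNP}$.

Given $\varphi$, take $\psi:=X_1\wedge\neg X_1$. Then $\gamma\geq\gamma'\geq0$, and $\gamma=\gamma'$ if and only if $\varphi$ is unsatisfiable. For $x\in\R$ let
$$F(x):=\{(y,s+s')\in\R^2\times\R\mid0\leq s\leq x,\ s'\geq0,\ y\in[s\gamma+s'\gamma']\}.$$
Since $\gamma'\geq0$, we have $F(x)=F(x)+\R^3_+$. The graph is a cone, so $G=F$. All nonempty values contain the origin, so $K=\P$. The section of $K$ at height $r\geq0$ is $[r\gamma]$, and that of $D=F(0)$ is $[r\gamma']$. Thus $K=D$ if and only if $\varphi$ is unsatisfiable. The cone $\P$ is free of lines, because it has no point of negative height and its section at height zero is $\R^2_+$.
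\end{proof}

\begin{remark}
For variable $q$, the faces in \eqref{N} cannot be replaced by vertices unless $\mathsf{P}=\mathsf{NP}$. This holds already for constant mappings, since it is $\mathsf{NP}$-complete to decide whether a V-represented polytope differs from a P-represented one \cite[Theorem 2]{Tiwary}.

Concerning Theorem~\ref{sample}, let $\mu$ be the distribution of $w_\theta$ for uniform $\theta$. If exactly one formula in the proof of (i) is satisfiable, then $\gamma$ and $\gamma'$ differ on an interval of length $2^{-k-2}$. So for $\varepsilon<2^{-k-2}$ every $\varepsilon$-minimizer is a minimizer. Hence $\varepsilon$-minimizers cannot be computed in time polynomial in $\ell$ and $\log\frac1\varepsilon$ unless $\mathsf{P}=\mathsf{NP}$.
\end{remark}

The same construction separates Theorem~\ref{main} from the methods of \cite{Lexist,Lmethod}.

\begin{example}\label{ex}
Take $\varphi:=\bigwedge_{i=1}^k(X_i\vee\neg X_i)$ and $\psi:=X_1\wedge\neg X_1$. Then $\beta_\varphi$ vanishes at the multiples of $2^{-k}$ and is positive at all other points of $(0,1)$. So the slope of $\gamma-\gamma'$ decreases at $2^k$ or more points. As $\gamma$ is convex, these are breakpoints of $\gamma'$. By convexity, $\gamma'$ is bounded above by $\bar\gamma(\theta):=\gamma'(1)\max\{0,2\theta-1\}$. Let
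$$F(x):=[(1-x)\gamma'+x\bar\gamma],\qquad\dom F=[0,1].$$
The encoding length is polynomial in $k$. The only minimizer is $x=1$, and $\P=F(1)$ has two vertices. Thus $N$ is constant, and Theorem~\ref{main} solves the problem in time polynomial in $k$.

On the other hand, every value $F(x)$ with $0\leq x<1$ has more than $2^k$ facets. So every H-representation of $\gr F$, and with it the linear program of \cite{Lexist}, has exponential size. The origin is a vertex of $\P$ and belongs to all nonempty values. For this vertex, the method of \cite{Lmethod} starts from an arbitrary $x\in[0,1]$ and lists the facet normals of $F(x)$. This takes exponential time for every starting point other than the minimizer itself.
\end{example}

\section{Conclusions}

Whenever a polyhedral convex set optimization problem has a solution, one can be computed in time polynomial in the input length and in the size of the solution found. For a fixed number of objectives this is an output-polynomial method. In contrast to vector linear programming, however, a single minimizer is already hard to find in the plane, and the existence of solutions is hard to decide in dimension three. Minimality up to a small fraction of weight vectors is obtained from one vector linear program of polynomial size.

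We have not tested the method numerically. Its linear programs contain one block of constraints for each vertex found, and these blocks are coupled only through $x$. It seems worthwhile to exploit this structure in an implementation.

\end{document}
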